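# The Speed–Robustness Trade-off of Slice-wise Tensor Kaczmarz Methods for Doubly Noisy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrally damped tensor randomized Kaczmarz method (SD-TRK) of Lee and Choi trades speed for robustness to noise. We study how good this trade-off can be under worst-case perturbations. We consider *slice-wise* methods, which draw i.i.d. row slices and reconstruct each Fourier slice without seeing the sampled indices or the sampled operator rows at other frequencies. The sampling distribution and the reconstruction rule are otherwise arbitrary. Let the observed tensor have $n_1$ row slices, tube length $n_3$, frequency imbalance at most $\gamma$, and scaled condition number $\kappa$. For $0\le\alpha\le1$ and $n_3\ge1+\gamma^\alpha$, the optimal error horizon within $O(\kappa n_1^\alpha)$ iterations is exactly
$$\cosh^2\Big(\frac{1-\alpha}{2}\log\gamma\Big)$$
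times the usual matrix Kaczmarz horizon. SD-TRK approaches this value with a modified sampling rule and a *random* damping parameter. With fixed parameters, the optimal constant stays at $\cosh^2(\frac12\log\gamma)$ for all $\alpha<1$. We also find the exact worst-case horizon of standard TRK.

## 1. Introduction

Randomized Kaczmarz iterations converge linearly on consistent linear systems [16]. On noisy systems they reach an error horizon instead [14, 17]. For a matrix of full column rank, the mean-square horizon is at most the squared residual of the true solution divided by the squared smallest singular value. This remains true when both sides of the system are perturbed [2]; see [3, 9] for refinements and block methods. We measure all horizons as multiples of this quantity.

Ma and Molitor [13] extended the method to the t-product of Kilmer and Martin [11]. Their tensor randomized Kaczmarz method (TRK) samples one row slice and performs one projection in every Fourier slice. Castillo et al. [4] bounded the horizon of a block version. For doubly noisy systems, Lee and Choi [12, Theorem 3.3] proved a recursion that gives TRK the horizon constant $n_3\gamma$. Here $\gamma$ bounds the ratio between the energies of a row slice at two frequencies.

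Lee and Choi then introduced SD-TRK, which adds relaxation and Tikhonov damping. Their upper bound [12, Theorem 4.2] suggests a trade-off between speed and robustness, and they leave adaptive parameter selection open. We ask what the best choice of sampling and parameters could achieve.

The answers involve the Kantorovich constant
$$\Gamma(R):=\frac{(R+1)^2}{4R}=\cosh^2\big(\tfrac12\log R\big).$$
Our contributions are listed below. All of them concern the worst case over fixed perturbations and over full-column-rank tensors with imbalance at most $\gamma$.

- **A lower bound.** If $n_3\ge1+\gamma^\alpha$, no slice-wise method (Definition 2.1) with $O(\kappa n_1^\alpha)$ iterations has horizon constant below $\Gamma(\gamma^{1-\alpha})$. The method may be nonlinear, and its sampling distribution may be tuned to the tensor. We prove a weaker bound for shorter tubes.
- **A matching method.** SD-TRK approaches $\Gamma(\gamma^{1-\alpha})$ if rows are sampled by a fractional power of their spectral norm and the damping parameter is redrawn from a power law at each step.
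- **The limit of fixed damping.** For every $\alpha<1$, the best constant for SD-TRK with fixed parameters and arbitrary i.i.d. sampling is $\Gamma(\gamma)$. This value is already approached without damping.
- **Exact constants for the usual sampling rule.** Under the sampling rule of [12], the horizon constant of TRK is exactly $K=\frac{1+(n_3-1)\gamma}{1+(n_3-1)/\gamma}$. The optimal constant for slice-wise methods is then $\Gamma(K)>K/4$, however long they run.

The closest earlier analysis is that of Goldshlager, Hu and Lin [10], who study regularized block Kaczmarz under uniform sampling. They center the iterates at a weighted least-squares solution and bound its bias through the condition number of the weights. Lemma 3.1 uses their decomposition, and our endpoint $\alpha=1$ is essentially their result. Weighted least-squares limits appear earlier in [5, 15], and damped row updates in [1].

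A lower bound for general row-access methods is given in [8]. It measures sampling error and tends to zero with the iteration count, whereas ours concerns a bias caused by sharing samples across frequencies. Indistinguishability under distorted sampling probabilities is used for sum estimation in [7]. There an adversary supplies the distortion. Here the method chooses the distribution, and the main task is to show that every choice is either slow or distorted at some frequency.

Section 2 defines the model. Section 3 gives two general lemmas and treats the usual sampling rule. Section 4 establishes the trade-off, and Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries

### Notation

Tensors are complex, and products of tensors are t-products. We write $[m]=\{1,\dots,m\}$. For a probability vector $p$ and a set $C$ of rows, $p(C)=\sum_{i\in C}p_i$.

Let $\tilde{\mathcal A}\in\mathbb C^{n_1\times n_2\times n_3}$ be the observed tensor. We denote by $A_k$ the $k$-th frontal slice of its discrete Fourier transform along the third mode, and by $a_{ik}$ the $i$-th row of $A_k$. The t-product acts by matrix multiplication in each Fourier slice. Set
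$$s_{ik}=\|a_{ik}\|^2,\qquad M_i=\max_k s_{ik},\qquad \sigma=\min_k\sigma_{\min}(A_k),\qquad \kappa=\frac{\|\tilde{\mathcal A}\|_F^2}{\sigma^2}.$$
Then $\sigma=\sigma_{\min}(\operatorname{bcirc}(\tilde{\mathcal A}))$, and Parseval's identity gives $\sum_ks_{ik}=n_3\|\tilde{\mathcal A}_{i::}\|_F^2$.

Throughout, $\gamma>1$, $n_3\ge2$ and $n_4\ge1$ are fixed, while $n_1$ and $n_2$ are arbitrary. We call $\tilde{\mathcal A}$ *admissible* if every $A_k$ has full column rank and $0<M_i\le\gamma s_{ik}$ for all $i,k$. For admissible tensors,
$$\sum_iM_i\le\gamma\|\tilde{\mathcal A}\|_F^2=\gamma\kappa\sigma^2. \tag{2.1}$$

### 2.1. The doubly noisy model and SD-TRK

The target $\mathcal X^\star\in\mathbb C^{n_2\times n_4\times n_3}$ solves $\mathcal A\mathcal X^\star=\mathcal B$. We observe $\tilde{\mathcal A}=\mathcal A+\mathcal E_A$ and $\tilde{\mathcal B}=\mathcal B+\mathcal E_B$. The perturbations enter through
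$$\mathcal N:=\mathcal E_A\mathcal X^\star-\mathcal E_B=\tilde{\mathcal A}\mathcal X^\star-\tilde{\mathcal B}.$$
For a given $\tilde{\mathcal A}$, every pair $(\mathcal X^\star,\mathcal N)$ can occur. The error is $\mathcal E^t=\mathcal X^t-\mathcal X^\star$.

Let $X_k^t$ be the $k$-th Fourier slice of $\mathcal X^t$, and let $b_{ik}$ denote the Fourier rows of $\tilde{\mathcal B}$. Starting from $\mathcal X^0=0$, consider
$$X_k^{t+1}=X_k^t-\varphi_{t,k}\,a_{i_tk}^*\big(a_{i_tk}X_k^t-b_{i_tk}\big). \tag{2.2}$$
SD-TRK takes $\varphi_{t,k}=\omega/(s_{i_tk}+\lambda^{(k)})$ with $\omega\in(0,2)$ and $\lambda^{(k)}\ge0$. TRK is the case $\omega=1$, $\lambda^{(k)}=0$. In [12], both use *Frobenius sampling*, $p_i=\|\tilde{\mathcal A}_{i::}\|_F^2/\|\tilde{\mathcal A}\|_F^2$.

### 2.2. Slice-wise methods

**Definition 2.1.** A *slice-wise method* for $\tilde{\mathcal A}$ fixes a distribution $p$ on $[n_1]$ and an iteration count $T$, and draws $i_0,\dots,i_{T-1}$ independently from $p$. The $k$-th Fourier slice of its output $\mathcal X^T$ is a function of
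$$\big(a_{i_tk},\ \tilde{\mathcal B}_{i_t::}\big)_{0\le t<T}$$
and an independent random seed. These functions, $p$ and $T$ may depend arbitrarily on $\tilde{\mathcal A}$.

The class contains SD-TRK with any parameter schedule, other spectral filters, momentum and averaging. It also contains damping, screening and stopping rules computed from the sampled residuals of the same Fourier slice. Its restriction is that slice $k$ is given neither $i_t$ nor $a_{i_tl}$ for $l\ne k$.

**Definition 2.2.** A method is *$(q,H)$-accurate* for $\tilde{\mathcal A}$ if
$$\mathbb E\|\mathcal E^T\|_F^2\le q\|\mathcal X^\star\|_F^2+H\,\frac{\|\mathcal N\|_F^2}{\sigma^2}\qquad\text{for all }\mathcal X^\star,\mathcal N .$$
The *horizon constant* $\mathsf H(\alpha)$ of a family of methods is the infimum of all $H$ with the following property. For every $q>0$ there is a constant $c$ such that every admissible tensor has a $(q,H)$-accurate method in the family with $T\le c\kappa n_1^\alpha$.

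We use this definition for three families:

- $\mathsf H_{\rm sw}$ refers to all slice-wise methods.
- $\mathsf H_{\rm Fro}$ refers to slice-wise methods with Frobenius sampling.
- $\mathsf H_{\rm fix}$ refers to the last iterate of SD-TRK with arbitrary $p$ and time-independent $\omega,\lambda^{(k)}$.

Lower bounds on $\mathsf H$ constrain recursions of the type proved in [12]. Indeed, suppose that $\mathbb E\|\mathcal E^{t+1}\|_F^2\le\rho\,\mathbb E\|\mathcal E^t\|_F^2+\eta\|\mathcal N\|_F^2$ holds on all admissible tensors, with $(1-\rho)^{-1}=O(\kappa n_1^\alpha)$ and $\eta\sigma^2/(1-\rho)\le H$. Then $H\ge\mathsf H(\alpha)$.

Every family has $\mathsf H(\alpha)\ge1$. To see this, choose $\mathcal X\neq0$ with $\|\tilde{\mathcal A}\mathcal X\|_F=\sigma\|\mathcal X\|_F$. The two targets $\pm\mathcal X$ with $\tilde{\mathcal B}=0$ force $q+H\ge1$.

## 3. Error Analysis of Slice-wise Methods

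### 3.1. Upper and lower estimates

Our upper bounds depend only on how unevenly an iteration weights the rows.

**Lemma 3.1.** *In (2.2), let the vectors $(i_t,\varphi_{t,1},\dots,\varphi_{t,n_3})$ be i.i.d. over $t$, with $0\le\varphi_{t,k}s_{i_tk}\le\omega\le1$. Suppose that all weights*
$$w_{ik}:=\mathbb E\big[\varphi_{t,k}\mathbf 1\{i_t=i\}\big]$$
*lie in $[w,Rw]$, where $w>0$. Then*
$$\mathbb E\|\mathcal E^{t+1}\|_F^2\le(1-w\sigma^2)\,\mathbb E\|\mathcal E^t\|_F^2+Rw\|\mathcal N\|_F^2. \tag{3.1}$$
*Moreover, let $q>0$ and $H>\Gamma(R)$. There are $\omega_0,c_0>0$, depending only on $q,H,R$, such that the iteration is $(q,H)$-accurate whenever $\omega\le\omega_0$ and $T\ge c_0/(w\sigma^2)$.*

The proof is in Appendix A. Our main lower bounds use rows that coincide at one frequency but are sampled with different probabilities.

**Lemma 3.2.** *Let $\sigma=1$. Suppose that $a_{ik}=|C|^{-1/2}e_c^\top$ for all $i$ in a set $C$, and that column $c$ of $A_k$ vanishes outside $C$. Let $\varepsilon,\varepsilon'\in\{\pm1\}^C$ have unweighted averages at least $\mu$ and at most $-\mu$, respectively, where $0<\mu\le1$. Then every $(q,H)$-accurate slice-wise method satisfies*
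$$q+H(1-\mu^2)\ge1-2Th,\qquad h:=\frac12\sum_{\pm}\Big(\sqrt{p(\varepsilon=\pm1)}-\sqrt{p(\varepsilon'=\pm1)}\Big)^2 .$$

The proof, in Appendix B, applies Le Cam's two-point method.

### 3.2. Frobenius sampling

Put $c_-=1+(n_3-1)/\gamma$, $c_+=1+(n_3-1)\gamma$ and $K=c_+/c_-$.

**Theorem 3.3.** *Assume Frobenius sampling.*

*(a) On every admissible tensor, TRK satisfies*
$$\mathbb E\|\mathcal E^{t+1}\|_F^2\le\Big(1-\frac{c_-\sigma^2}{n_3\|\tilde{\mathcal A}\|_F^2}\Big)\mathbb E\|\mathcal E^t\|_F^2+\frac{c_+\|\mathcal N\|_F^2}{n_3\|\tilde{\mathcal A}\|_F^2}.$$
*The supremum of $\limsup_t\sigma^2\,\mathbb E\|\mathcal E^t\|_F^2/\|\mathcal N\|_F^2$ over admissible systems with $\mathcal N\ne0$ equals $K$.*

*(b) $\mathsf H_{\rm Fro}(\alpha)=\Gamma(K)$ for every $\alpha\ge0$. The lower bound needs no restriction on $T$. The value is approached by underrelaxed TRK without damping.*

The proof is in Appendix C. The recursion in [12, Theorem 3.3] has $1$ in place of $c_-$ and $n_3\gamma$ in place of $c_+$. Since $K<\gamma^2$, the true horizon stays bounded as $n_3$ grows. Since $\Gamma(K)>K/4$, slice-wise parameter selection improves the worst case by less than a factor of four. A larger gain requires a different sampling rule.

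## 4. The Speed–Robustness Trade-off

### 4.1. SD-TRK with random damping

Fix $0<\alpha<1$, $L\ge1$ and $\omega\in(0,1]$.

> **Algorithm 1 (SD-TRK with random damping).** Set $\Lambda=L\max_iM_i$ and $\mathcal X^0=0$. For $t=0,\dots,T-1$:
>
> 1. Sample $i_t$ with probability $p_i=M_i^{1-\alpha}/\sum_jM_j^{1-\alpha}$.
> 2. Independently draw $\xi_t$ uniformly from $[0,1]$, and set $\lambda_t=\Lambda\xi_t^{1/\alpha}$.
> 3. Apply (2.2) in every Fourier slice with $\varphi_{t,k}=\omega/(s_{i_tk}+\lambda_t)$.

At the endpoints we keep the sampling formula, and take $\lambda_t=0$ for $\alpha=0$ and $\lambda_t=\Lambda$ for $\alpha=1$.

**Theorem 4.1.** *Let $0\le\alpha\le1$, $q>0$ and $H>\Gamma(\gamma^{1-\alpha})$. There are $L,\omega,c$, depending only on $\alpha,\gamma,q,H$, such that Algorithm 1 is $(q,H)$-accurate on every admissible tensor whenever $T\ge c\kappa n_1^\alpha$.*

The proof is in Appendix D. It uses the classical representation of a fractional power as a mixture of resolvents. The average of $1/(s+\lambda_t)$ is nearly proportional to $s^{\alpha-1}$, so the weights are nearly proportional to $(M_i/s_{ik})^{1-\alpha}\in[1,\gamma^{1-\alpha}]$.

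### 4.2. A lower bound for every sampling distribution

The following is our main result.

**Theorem 4.2.** *Let $0\le\alpha\le1$ and*
$$\mu_\alpha:=\frac{\gamma^{1-\alpha}-1}{1+\max\{\gamma^{1-\alpha},\ \gamma/(n_3-1)\}} .$$
*Then $\mathsf H_{\rm sw}(\alpha)\ge1/(1-\mu_\alpha^2)$. This holds even if only tensors with $\tilde{\mathcal A}^*\tilde{\mathcal A}=\mathcal I$ are considered. Consequently, if $n_3\ge1+\gamma^\alpha$, then*
$$\mathsf H_{\rm sw}(\alpha)=\Gamma(\gamma^{1-\alpha})=\cosh^2\Big(\frac{1-\alpha}2\log\gamma\Big).$$

The proof is in Appendix E. Its idea is that row slices whose peak energies differ by a factor $\gamma$ can coincide at one frequency. A chain of about $\log n_1/\log\gamma$ such coincidences links a few large rows to a great many small ones. To see the large rows within $n_1^\alpha$ steps, the sampler must favor them by a factor of about $n_1^{1-\alpha}$. Some link then carries a probability ratio of about $\gamma^{1-\alpha}$, and noise can be hidden there.

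For every $n_3\ge2$, the lower bound tends to $\Gamma(\gamma)$ as $\alpha\to0$. Thus, even with two frontal slices, any constant below $\Gamma(\gamma)$ costs slice-wise methods a positive power of $n_1$.

### 4.3. Fixed damping

**Theorem 4.3.** *For every $n_3\ge2$, we have $\mathsf H_{\rm fix}(\alpha)=\Gamma(\gamma)$ for $0\le\alpha<1$, and $\mathsf H_{\rm fix}(1)=1$.*

The proof is in Appendix F. Fixed damping therefore gives no worst-case improvement at any exponent $\alpha<1$, even when each $\lambda^{(k)}$ is tuned to the tensor. Random damping is strictly better for every $0<\alpha<1$.

### 4.4. Comparison and scope

The table evaluates the formulas at $\gamma=100$ and $n_3=101$.

| Method | Sampling | Horizon constant | Value |
|---|---|---|---|
| TRK, bound from [12] | Frobenius | $n_3\gamma$ | 10100 |
| TRK, exact | Frobenius | $K$ | 5000.5 |
| Best slice-wise method, any $T$ | Frobenius | $\Gamma(K)$ | 1250.6 |
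| Best fixed-parameter SD-TRK, $\alpha<1$ | best | $\Gamma(\gamma)$ | 25.5 |
| Best slice-wise method, $\alpha=1/2$ | best | $\Gamma(\sqrt\gamma)$ | 3.025 |

The slice-wise restriction is essential. Chen and Qin [6] normalize the update by the Frobenius norm of the whole sampled slice. With Frobenius sampling and $\varphi_{t,k}=1/(n_3\|\tilde{\mathcal A}_{i_t::}\|_F^2)$, inequality (3.1) holds with $R=1$. This gives horizon constant $1$ at $\alpha=0$. Theorem 4.2 thus measures the cost of withholding this one scalar from the individual frequencies.

## 5. Conclusion

We determined the optimal worst-case trade-off for slice-wise tensor methods when $n_3\ge1+\gamma^\alpha$. The SD-TRK update approaches it once the sampling rule is changed and the damping parameter is randomized. Fixed parameters miss it for every $0<\alpha<1$.

The results have three limitations. When $0<\alpha<1$ and $n_3<1+\gamma^\alpha$, our upper and lower bounds differ. The lower bounds use worst-case perturbations, as allowed in the theorems of [12], so they do not contradict the gains observed there under Gaussian noise. They also do not cover greedy sampling, separate sampling at each frequency, or extended methods that access columns.

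## Appendix A. Proof of Lemma 3.1

Fix a frequency and drop the index $k$. Let $E$ and $N$ be the Fourier slices of the error and the noise, and let $W=\operatorname{diag}(w_i)$. Note that $w\sigma^2\le\sum_iw_is_i\le1$.

One step gives $E'=E-\varphi a_i^*(a_iE+N_i)$. Since $\varphi s_i\le1$,
$$\begin{aligned}\|E'\|_F^2&\le\|E\|_F^2-2\varphi\operatorname{Re}\langle a_iE,a_iE+N_i\rangle+\varphi\|a_iE+N_i\|^2\\&=\|E\|_F^2-\varphi\|a_iE\|^2+\varphi\|N_i\|^2 .\end{aligned}$$
Taking expectations and summing over frequencies proves (3.1).

For the second claim, define
$$\Delta=-(A^*WA)^{-1}A^*WN,\qquad F=A\Delta+N .$$
Then $A^*WF=0$ and $\|W^{1/2}F\|_F^2\le\|W^{1/2}N\|_F^2\le Rw\|N\|_F^2$.

We bound $\Delta$ by the standard Kantorovich argument. Write $A=QZ$, where $Q$ has orthonormal columns and $\|Z^{-1}\|_2\le1/\sigma$. Put $W_0=W/w$ and $G=Q^*W_0Q$, so that $\Delta=-Z^{-1}G^{-1}Q^*W_0N$. From $W_0^2\preceq(1+R)W_0-RI$ we obtain
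$$G^{-1}Q^*W_0^2QG^{-1}\preceq(1+R)G^{-1}-RG^{-2}\preceq\Gamma(R)I .$$
Hence $\|\Delta\|_F^2\le\Gamma(R)\|N\|_F^2/\sigma^2$.

The centered error $Y=E-\Delta$ satisfies $Y'=Y-\varphi a_i^*(a_iY+F_i)$. Expand its squared norm using $\varphi s_i\le\omega$. The cross terms average to a multiple of $\operatorname{Re}\langle Y,A^*WF\rangle=0$. Therefore
$$\begin{aligned}\mathbb E\big[\|Y'\|_F^2\mid Y\big]&\le\|Y\|_F^2-(2-\omega)\|W^{1/2}AY\|_F^2+\omega\|W^{1/2}F\|_F^2\\&\le(1-w\sigma^2)\|Y\|_F^2+\omega Rw\|N\|_F^2 .\end{aligned}$$
With $\delta=e^{-w\sigma^2T/2}$, iteration gives $\mathbb E\|Y^T\|_F^2\le\delta^2\|Y^0\|_F^2+\omega R\|N\|_F^2/\sigma^2$, where $Y^0=-X^\star-\Delta$. Summing over frequencies and applying Minkowski's inequality yields
$$\big(\mathbb E\|\mathcal E^T\|_F^2\big)^{1/2}\le\delta\|\mathcal X^\star\|_F+\Big((1+\delta)\sqrt{\Gamma(R)}+\sqrt{\omega R}\Big)\frac{\|\mathcal N\|_F}{\sigma}.$$
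Choose $\eta>0$ with $(1+\eta)\Gamma(R)<H$, and square using $(x+y)^2\le(1+\eta^{-1})x^2+(1+\eta)y^2$. The claim follows once $\delta$ and $\omega$ are small enough. ∎

## Appendix B. Proof of Lemma 3.2

We define two systems by their nonzero Fourier entries. In the first, $\mathcal X^\star$ has the entry $1/\mu$ at position $(c,1,k)$, and $\tilde{\mathcal B}$ has the entries $\varepsilon_i/\sqrt{|C|}$ at $(i,1,k)$ for $i\in C$. The second uses $-1/\mu$ and $\varepsilon'$. In the first system,
$$\frac{\|\mathcal N\|_F^2}{\|\mathcal X^\star\|_F^2}=\frac1{|C|}\sum_{i\in C}(1-\mu\varepsilon_i)^2\le1-\mu^2,$$
and the same bound holds in the second. Accuracy therefore bounds both relative mean-square errors by $q+H(1-\mu^2)$.

Consider the observation $(a_{ik},\tilde{\mathcal B}_{i::})$. For $i\notin C$ it is the same in both systems. For $i\in C$ it takes one of two other values, determined by the sign. The two laws of one observation thus have Hellinger affinity $1-h$. If $\pi,\pi'$ are the probability mass functions of $T$ observations, then $\sum\sqrt{\pi\pi'}=(1-h)^T$.

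Fix the seed, and let $\zeta$ be $\mu$ times the output's Fourier entry at $(c,1,k)$. The average of the two relative mean-square errors is at least
$$\frac12\sum\big(\pi|\zeta-1|^2+\pi'|\zeta+1|^2\big)\ge\sum\frac{2\pi\pi'}{\pi+\pi'}\ge\Big(\sum\sqrt{\pi\pi'}\Big)^2\ge1-2Th .$$
The first step minimizes over $\zeta$ pointwise, and the second is the Cauchy–Schwarz inequality. Averaging over the seed finishes the proof. ∎

## Appendix C. Proof of Theorem 3.3

With $\varphi_{t,k}=\omega/s_{i_tk}$, the weights are
$$w_{ik}=\frac{\omega}{n_3\|\tilde{\mathcal A}\|_F^2}\sum_l\frac{s_{il}}{s_{ik}},$$
and the sum lies in $[c_-,c_+]$. Lemma 3.1 with $R=K$ gives all the upper bounds.

For the lower bounds, take $n_2=2$ and a set $C=U\sqcup V$ of $S$ rows. For $i\in C$, let $a_{i1}=S^{-1/2}e_1^\top$ and $a_{ik}=\sqrt{g_i/S}\,e_1^\top$ for $k\ge2$. Here $g_i=1/\gamma$ on $V$, and $g_i=g_U\in[1/\gamma,\gamma]$ on $U$. Add two rows that both equal $e_2^\top$ at $k=1$, and equal $e_1^\top$ and $e_2^\top$ at $k\ge2$. The tensor is admissible with $\sigma=1$. On $C$, the probability $p_i$ is proportional to $1+(n_3-1)g_i$.

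For (a), let $U=\{1\}$, $g_U=\gamma$ and $\mathcal X^\star=0$. Let the only nonzero Fourier entry of $\mathcal N$ be $1$, at $(1,1,1)$. The iterate's Fourier entry at $(1,1,1)$ equals $-\sqrt S$ if the most recently sampled row of $C$ is row 1, and is zero otherwise. All its other entries vanish. Hence
$$\lim_t\frac{\mathbb E\|\mathcal E^t\|_F^2}{\|\mathcal N\|_F^2}=\frac{SK}{K+S-1},$$
which tends to $K$ as $S\to\infty$.

For (b), let $K'\in(1,K]$ be rational. Choose $|V|=K'|U|$ and $1+(n_3-1)g_U=K'c_-$, so that $p(U)=p(V)$. Let $\varepsilon$ be $1$ on $V$ and $-1$ on $U$, and let $\varepsilon'=-\varepsilon$. Lemma 3.2 applies with $h=0$ and $\mu=(K'-1)/(K'+1)$. It gives $H\ge(1-q)\Gamma(K')$ for every $T$. Let $q\to0$ and $K'\to K$. ∎

## Appendix D. Proof of Theorem 4.1

Let $0<\alpha<1$ and $I(z)=\int_0^z x^{\alpha-1}(1+x)^{-1}dx$, so that $I(\infty)<\infty$. The density of $\lambda_t$ on $[0,\Lambda]$ is $\alpha\lambda^{\alpha-1}\Lambda^{-\alpha}$. Substituting $\lambda=sx$ gives
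$$\mathbb E\,\frac1{s+\lambda_t}=\alpha\Lambda^{-\alpha}s^{\alpha-1}I(\Lambda/s).$$
Since $\Lambda/s_{ik}\ge L$, the weights lie in $[w,Rw]$ with
$$w=\frac{\omega\alpha I(L)}{\Lambda^\alpha\sum_jM_j^{1-\alpha}},\qquad R=\gamma^{1-\alpha}\frac{I(\infty)}{I(L)} .$$
Hölder's inequality gives $\sum_jM_j^{1-\alpha}\le n_1^\alpha(\sum_jM_j)^{1-\alpha}$. Also $\Lambda\le L\sum_jM_j$. By (2.1),
$$\frac1{w\sigma^2}\le\frac{L^\alpha\gamma}{\omega\alpha I(L)}\,\kappa n_1^\alpha .$$
Choose $L$ so large that $\Gamma(R)<H$, and apply Lemma 3.1.

For $\alpha=0$, take $w=\omega/\sum_jM_j$ and $R=\gamma$. For $\alpha=1$, take $w=\omega/(n_1(1+L)\max_iM_i)$ and $R=1+1/L$. In both cases (2.1) gives $1/(w\sigma^2)=O(\kappa n_1^\alpha)$, and Lemma 3.1 applies again. ∎

## Appendix E. Proof of Theorem 4.2

The case $\alpha=1$ is the bound $\mathsf H\ge1$ from Section 2. Let $\alpha<1$, and fix $g\in(1,\gamma)$ and $\beta\in(\alpha,1)$. Set
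$$\nu=n_3-1,\qquad r=\min\{g^\beta,\nu\},\qquad\theta=\frac{g^\beta}r\ge1,\qquad\bar\mu=\frac{g^{1-\beta}-1}{1+g/r}\in(0,1).$$
We construct one tensor for each large integer $J$. Implied constants do not depend on $J$, on the level index $j$, or on the sampling distribution.

### Step 1. The tensor

Set $z_1=1$. For $j\ge1$, let $f_j=1$ if $z_j\le1$, and $f_j=\nu$ otherwise. Define
$$r_j=\frac{n_3-f_j}{f_j},\qquad z_{j+1}=\frac{z_jr_j}{r},\qquad d_j=\lceil Jz_j\rceil .$$
Because $1\le r\le\nu$, we have $z_{j+1}\in[z_j,\nu]$ when $z_j\le1$, and $z_{j+1}\in[\nu^{-2},z_j]$ when $z_j>1$. Hence $\nu^{-2}\le z_j\le\nu$ for all $j$, and
$$r_jd_j/d_{j+1}=r\,(1+O(1/J)). \tag{E.1}$$

The columns are the pairs $(j,x)$ with $j\in[J]$ and $x\in[d_j]$. The rows are grouped into *cells*, arranged in levels $0,\dots,J$. At each frequency, each cell is *attached* to exactly one column.

- **Level $0$** has one cell for each $x\in[d_1]$, with $m_0=\lceil J^2g\rceil$ rows. It is always attached to $(1,x)$.
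- **Level $j$**, for $1\le j<J$, has one cell for each $(x,y,l)\in[d_j]\times[d_{j+1}]\times[n_3]$, with $m_j=\lceil J^2g^{j+1}/(rf_jd_{j+1})\rceil$ rows. At frequency $k$ it is attached to $(j,x)$ if $(k-l)\bmod n_3\in\{0,\dots,f_j-1\}$, and to $(j+1,y)$ otherwise.
- **Level $J$** has one cell for each $x\in[d_J]$, with $m_J=\lceil J^2g^{J+1}/r\rceil$ rows. It is always attached to $(J,x)$.

At every level, $m_j=\Omega(Jg^{j+1})$.

The rows attached to $(j,x)$ at frequency $k$ form a set $C_{jxk}=U_{jxk}\sqcup V_{jxk}$. Here $U_{jxk}$ comes from level $j-1$ and $V_{jxk}$ from level $j$. Their sizes $u_j$ and $v_j$ depend only on $j$. Namely, $u_1=m_0$, $v_J=m_J$, and for $1\le j<J$,
$$v_j=f_jd_{j+1}m_j,\qquad u_{j+1}=(n_3-f_j)d_jm_j=v_j\,r_jd_j/d_{j+1}.$$
By (E.1),
$$u_j=J^2g^j\,(1+O(1/J)),\qquad v_j=\frac gr\,J^2g^j\,(1+O(1/J)). \tag{E.2}$$

Put $S_j=u_j+v_j$, and define $a_{ik}=S_j^{-1/2}e_{(j,x)}^\top$ for $i\in C_{jxk}$. Every $A_k$ has orthonormal columns. Thus $\tilde{\mathcal A}^*\tilde{\mathcal A}=\mathcal I$, $\sigma=1$, and
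$$\kappa=n_2=O(J^2),\qquad n_1=\sum_jd_jS_j=O(J^3g^J). \tag{E.3}$$
Rows at levels $0$ and $J$ have the same energy at all frequencies. A row at an intermediate level $j$ has energies $1/S_j$ and $1/S_{j+1}$. Since $S_{j+1}/S_j=g(1+O(1/J))$, the tensor is admissible for large $J$.

### Step 2. Choosing a level

Let $p$ be any sampling distribution. In each level-$j$ cell, *reserve* $2\lceil g^{j+1}\rceil$ rows of largest probability. They form an $O(1/J)$ fraction of the cell. Write $p^\circ(\cdot)$ for the total probability of the unreserved rows of a set, and define
$$P_j^U=\sum_{x,k}p^\circ(U_{jxk}),\qquad P_j^V=\sum_{x,k}p^\circ(V_{jxk}).$$
For $1\le j<J$, each unreserved row of level $j$ is counted $f_j$ times in $P_j^V$ and $n_3-f_j$ times in $P_{j+1}^U$. Hence $P_{j+1}^U=r_jP_j^V$. Also $P_J^V\le n_3$.

Call $j\in[J]$ *distorted* if $P_j^V\le\theta P_j^U$. From now on, let $j$ be the largest distorted index, or $j=1$ if there is none. For $l>j$,
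$$P_l^V>\theta r_{l-1}P_{l-1}^V=g^\beta\frac{z_l}{z_{l-1}}P_{l-1}^V .$$
Iterating and using the bounds on $z_l$ gives
$$P_j^V\le n_3\nu^3g^{-\beta(J-j)}. \tag{E.4}$$

### Step 3. Choosing the signs

We find a set $C=C_{jxk}$ and signs for Lemma 3.2 such that
$$\mu\ge\bar\mu-O(1/J),\qquad h=O(g^{-\beta J}). \tag{E.5}$$

Call a row of $C$ *supporting* if $(\varepsilon_i,\varepsilon_i')=(1,-1)$, *opposing* if $(\varepsilon_i,\varepsilon_i')=(-1,1)$, and *neutral* if $\varepsilon_i=\varepsilon_i'$. The conditions on the averages in Lemma 3.2 hold if at least a fraction $(1+\mu)/2$ of the rows are supporting. Reserved rows will always be neutral. In each cell, half of them receive the sign $1$ and half the sign $-1$.

Let $D=p(\text{supporting})-p(\text{opposing})$. Then $p(\varepsilon=\pm1)-p(\varepsilon'=\pm1)=\pm D$. Since $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/a\}$,
$$h\le|D|\qquad\text{and}\qquad h\le\frac{D^2}{\min_\pm p(\varepsilon=\pm1)}, \tag{E.6}$$
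the latter whenever the denominator is positive.

*Case 1: no index is distorted.* Take any $C=C_{1xk}$ and make all its unreserved rows supporting. Then we may take $\mu=1-O(1/J)$. Since $P_1^U\le P_1^V$, (E.4) and (E.6) give
$$h\le p^\circ(C)\le2P_1^V=O(g^{-\beta J}).$$

*Case 2: $j$ is distorted.* There are $x,k$ such that $U=U_{jxk}$ and $V=V_{jxk}$ satisfy $p^\circ(V)\le\theta p^\circ(U)$. Let $v^\circ=v_j(1-O(1/J))$ be the number of unreserved rows of $V$. Let $\tau$ be the largest probability of an unreserved row of $C=U\sqcup V$.

Start with all unreserved rows of $V$ supporting and all rows of $U$ neutral, so that $D=p^\circ(V)\ge0$. Now make rows opposing, one at a time. First change the unreserved rows of $U$. Then change the $\lceil(1-1/\theta)v^\circ/2\rceil$ most probable unreserved rows of $V$. The latter carry probability at least $(1-1/\theta)p^\circ(V)/2$. At the end, therefore,
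$$D\le p^\circ(V)/\theta-p^\circ(U)\le0 .$$
Each change lowers $D$ by at most $2\tau$. Among the assignments visited, choose one minimizing $|D|$. It satisfies $|D|\le\min\{p^\circ(V),\tau\}$.

If $\tau=0$, then $h=0$. Otherwise, consider the cell in which $\tau$ is attained. It lies at level $j-1$ or $j$, so it has at least $g^j$ reserved rows of each sign. Each of them has probability at least $\tau$. By (E.6), (E.4) and $\beta<1$,
$$h\le\frac{p^\circ(V)\,\tau}{g^j\tau}\le n_3\nu^3g^{-\beta(J-j)-j}\le n_3\nu^3g^{-\beta J}.$$
At least $(1+1/\theta)v^\circ/2-1$ rows remain supporting. By (E.2), we may take
$$\mu=\frac{v_j/\theta-u_j}{u_j+v_j}-O(1/J)=\bar\mu-O(1/J).$$
This proves (E.5).

### Step 4. Conclusion

Suppose that each of these tensors has a $(q,H)$-accurate slice-wise method with $T\le c\kappa n_1^\alpha$. By (E.3) and (E.5),
$$Th=O\big(J^5g^{-(\beta-\alpha)J}\big)\to0 .$$
Letting $J\to\infty$ in Lemma 3.2 gives $q+H(1-\bar\mu^2)\ge1$. Now let $q\to0$, $g\uparrow\gamma$ and $\beta\downarrow\alpha$. Since $\bar\mu\to\mu_\alpha$, the lower bound follows.

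If $n_3\ge1+\gamma^\alpha$, then $\mu_\alpha=(\gamma^{1-\alpha}-1)/(\gamma^{1-\alpha}+1)$, so $1/(1-\mu_\alpha^2)=\Gamma(\gamma^{1-\alpha})$. Algorithm 1 is slice-wise, and Theorem 4.1 gives equality. ∎

## Appendix F. Proof of Theorem 4.3

The two endpoint versions of Algorithm 1 have fixed parameters and give the upper bounds. It remains to prove the lower bound for $\alpha<1$.

Take $n_2=2$ and $n_1=m+2$. The first two Fourier rows are positive multiples of $e_1^\top$. Their energies are $(1,\gamma)/(1+\gamma)$ at $k=1$, and $(\gamma,1)/(1+\gamma)$ at $k\ge2$. The other $m$ rows equal $m^{-1/2}e_2^\top$ at every frequency. The tensor is admissible, with $\sigma=1$ and $\kappa=2$.

Suppose SD-TRK is $(q,H)$-accurate with $q\le1/4$. In particular, $T\ge1$. Choose $k\in\{1,2\}$ at which the shorter of the first two rows is at least as probable as the longer one. Relabel them so that $s_1=1/(1+\gamma)$, $s_2=\gamma/(1+\gamma)$ and $p_1\ge p_2$. We have $p_1>0$, since otherwise the first coordinate is never updated. Write $\lambda=\lambda^{(k)}$. Both tests below are supported in the first column of Fourier slice $k$.

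First take the target $e_2$ with no noise. Each step multiplies the error by $1$ or by $1-\omega/(1+m\lambda)$. If $m\lambda>4T$, the final error exceeds $(1-1/(2T))^T\ge1/2$, contradicting $q\le1/4$. Hence $\lambda\le4T/m$.

Next take the target $e_1$. For $i=1,2$, put $w_i=p_i/(s_i+\lambda)$ and
$$N_i=w_i\sqrt{s_i}\;\frac{w_1s_1+w_2s_2}{w_1^2s_1+w_2^2s_2},$$
with no noise on the other rows. The data $b_i=\sqrt{s_i}-N_i$ satisfy $\sum_iw_i\sqrt{s_i}\,b_i=0$. By (2.2), the expected iterate stays at zero, so the relative mean-square error is at least $1$. With $\vartheta=w_2s_2/(w_1s_1)$, accuracy gives
$$\frac H{1-q}\ge\frac1{N_1^2+N_2^2}=\frac{1/s_1+\vartheta^2/s_2}{(1+\vartheta)^2}=1+\frac{(\gamma-\vartheta)^2}{\gamma(1+\vartheta)^2}.$$
The right-hand side decreases on $[0,\gamma]$ and equals $\Gamma(\gamma)$ at $\vartheta=1$. Since $p_2\le p_1$,
$$\vartheta\le1+\lambda/s_1\le1+4(1+\gamma)T/m .$$
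For $\alpha<1$, the iteration budget gives $T/m\to0$ as $m\to\infty$. Thus $H\ge(1-q)\Gamma(\gamma)$, and letting $q\to0$ completes the proof. ∎
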